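# Relative entropy as accumulated tail divergence: recovering the information in data from local intrinsic dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local intrinsic dimensionality (LID) model describes data through the distribution of distances from a query. Bailey, Houle and Ma showed that, as the neighborhood shrinks, the cumulative Bregman divergence between two such distributions tends to a function of their LID values. We show what this divergence says about the data themselves. Accumulated over all radii and averaged over queries, it equals the Kullback-Leibler divergence of the data from the reference distribution, up to constant factors. So does the accumulated squared difference of the finite-scale LID values, truncated at 1. This holds in any metric space and for any data distribution, provided that the finite-scale LID of the reference is bounded. A modified equivalence holds in doubling spaces with no assumption on either distribution. We deduce a pointwise criterion for absolute continuity, a data processing inequality for tail features, and a gap theorem: the LID of the data cannot lie just below that of the reference.

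**Keywords:** relative entropy, tail entropy, cumulative divergence, Bregman divergence, local intrinsic dimension, doubling measure

## 1. Introduction

Entropy and intrinsic dimensionality both measure how complex a data distribution is. Entropy depends on where the probability mass lies. Local intrinsic dimensionality [2] depends on much less: it keeps only the distances from a query, conditioned on a neighborhood. Both the directions of the neighbors and the probability of the neighborhood are discarded.

Bailey, Houle and Ma [1] connected the two notions by computing the limits of several entropies of the conditioned distance distribution. For two smooth distance distributions $F$ and $G$ with positive LID values, they proved that the normalized cumulative Bregman KL divergence on the tail $[0,w]$ satisfies

$$\lim_{w\to0^+}d_{\rm nKL}(F,G,w)=\frac{({\rm ID}^*_F-{\rm ID}^*_G)^2}{({\rm ID}^*_F+1)^2({\rm ID}^*_G+1)}.\tag{1}$$

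This leaves open how tail quantities relate to the entropy of the data. The limit itself cannot supply the answer. If the data have a density with respect to, say, the uniform distribution on a cube, the two LID values agree at almost every query, and (1) vanishes however different the distributions are.

We show that the information lies in the approach to the limit. Let $F_x$ and $G_x$ be the distance distributions induced at a query $x$ by a data distribution $\mu$ and a reference distribution $\nu$. Suppose that $0<G_x(2r)\le2^mG_x(r)$ for all $x$ and $r$. Our main result (Theorem 3) is that

$$D(\mu\|\nu)\ \asymp\ \int\!\!\int_0^\infty d_{\rm nKL}(F_x,G_x,w)\,\frac{dw}{w}\,d\mu(x),\tag{2}$$

where $D$ is the Kullback-Leibler divergence and the constants depend only on $m$. There is no additive error, and $\mu$ is arbitrary. It need not have a density or an LID.

We also obtain the following.

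- **Arbitrary references.** In a doubling space, the right side of (2) is bounded by a multiple of the left for every pair of distributions. The constant is linear in the doubling dimension and in the hubness of the data. A two-sided bound holds if queries are drawn from both distributions (Theorems 1 and 2).
- **A pointwise criterion.** The inner integral in (2) is finite almost everywhere on the absolutely continuous part of $\mu$, and infinite almost everywhere on its singular part (Theorem 4).
- **Fluctuation and a gap.** The mean LID deficit across scales is comparable to its truncated mean square (Theorem 5). Hence, at almost every query where both LID values exist, they are equal or differ by at least a constant depending only on $m$ (Theorem 6).
- **Feature representation.** Tail divergences determine mutual information up to constant factors, and obey a data processing inequality (Corollary 1).

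## 2. Related Work

The LID model [2] is a continuous form of the expansion dimension of Karger and Ruhl [4]. Its limiting relationships with entropies and divergences are developed in [1, 3]. Nearest neighbor estimators of relative entropy [5] rely on the ratio $F_x(r)/G_x(r)$, whose magnitude is removed by tail conditioning.

For nested partitions, the chain rule expresses relative entropy as a sum of local divergences. The associated criteria for absolute continuity go back to Kakutani [6]. Balls centered at the query do not form partitions, and the query is not a random point of its own ball, so the chain rule does not apply to them.

The closest results are in harmonic analysis. Fefferman, Kenig and Pipher [7] and Buckley [8] characterized $A_\infty$ weights by quadratic summation conditions. González and Nicolau [9] related the logarithmic density of a Euclidean measure to multiplicative square functions built from dyadic cubes or harmonic extensions; see also [10]. Orponen [11] proved a counterpart of our Theorem 4 on the real line, using Wasserstein distances between rescaled measures. These quantities see the position of the mass within a neighborhood. Square functions of ball masses alone characterize rectifiability in Euclidean space under density bounds [12]. We are not aware of an earlier two-sided estimate of relative entropy by divergences of conditioned distance distributions, even in Euclidean space.

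In Euclidean space, the theorems of Marstrand [13] and Preiss [14] restrict the possible growth exponents of ball masses. The consequences of irregular growth for dimension estimation are examined in [15]. Our gap theorem is a weaker restriction than integrality, but it needs no linear structure.

Several ingredients of our proofs are known. Comparing averages with a martingale is the method of [16]. Random partitions are used as in [17, 18, 19]. Lemma 1 is a standard covering estimate (see [20]), and Equation (7) is a form of the integral representation of relative entropy by $\chi^2$-type divergences (see [21]).

## 3. Local Intrinsic Dimensionality

Let $(\mathcal S,d)$ be a complete metric space with closed balls $B(x,r)$. We assume that it has *doubling dimension* at most $n\ge1$: every ball can be covered by at most $2^n$ balls of half the radius. For Borel probability measures $\mu$ and $\nu$, write

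$$F_x(r)\triangleq\mu(B(x,r)),\qquad G_x(r)\triangleq\nu(B(x,r)),\qquad a_r(x)\triangleq F_x(r)/G_x(r).$$

**Definition 1 (Finite-Scale LID [2, 4]).** *The expansion dimension of $F$ at radius $r$ is*

$${\rm ED}_F(r)\triangleq\log_2\frac{F(2r)}{F(r)}.$$

*We write ${\rm ID}^*_F\triangleq\lim_{r\to0^+}{\rm ED}_F(r)$ whenever this limit exists and is finite.*

For smooth $F$, the value ${\rm ED}_F(r)$ is the logarithmic average of $tF'(t)/F(t)$ over $[r,2r]$. The definition therefore agrees with that of [1, 2] whenever the latter applies.

**Definition 2 (Bounded Expansion).** *The distribution $\nu$ has expansion at most $m\ge1$ if $0<G_x(2r)\le2^mG_x(r)$ for all $x\in\mathcal S$ and $r>0$.*

These are the doubling measures. An example is the uniform distribution on a convex body in $\mathbb R^m$, under any norm. If such a $\nu$ exists, then $\mathcal S$ is compact, and a packing argument allows us to take $n=4m$.

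We use two standard consequences of the covering and differentiation theorems for a doubling measure $\nu$ and a locally finite $\mu$ [23]:

- **(D1)** For $\nu$-almost every $x$, as $r\to0$, $a_r(x)$ tends to the density of the absolutely continuous part of $\mu$.
- **(D2)** If $\sup_ra_r(x)<\infty$ for $\mu$-almost every $x$, then $\mu\ll\nu$.

## 4. Tail Divergence and Relative Entropy

In this section we compare accumulated tail quantities with $D(\mu\|\nu)=\int\ln\frac{d\mu}{d\nu}\,d\mu$, which is infinite unless $\mu\ll\nu$. The letter $C$ denotes absolute constants that may change from line to line. Subscripts indicate dependence on parameters.

### 4.1. Definitions of Accumulated Divergences

Let $d_{\rm KL}(p,q)\triangleq p\ln(p/q)-p+q$ and $F_w(t)\triangleq F(t)/F(w)$.

**Definition 3 (Normalized Cumulative Tail Bregman KL Divergence [1]).**

$$d_{\rm nKL}(F,G,w)\triangleq\frac1w\int_0^wd_{\rm KL}(F_w(t),G_w(t))\,dt.$$

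**Definition 4 (Accumulated Divergences).** *Let $e(x,r)\triangleq\min\{1,({\rm ED}_{F_x}(r)-{\rm ED}_{G_x}(r))^2\}$. The accumulated tail divergence and the accumulated LID discrepancy at $x$ are*

$$T(x)\triangleq\int_0^\infty d_{\rm nKL}(F_x,G_x,w)\frac{dw}w,\qquad\Lambda(x)\triangleq\int_0^\infty e(x,r)\frac{dr}r.$$

*Both are taken to be infinite if $G_x$ vanishes at a positive radius. Their integrals with respect to $\mu$ are denoted by $T(\mu,\nu)$ and $\Lambda(\mu,\nu)$.*

Some constants depend on how often one point serves as a neighbor of others. The next definition is a fixed-radius form of hubness [22].

**Definition 5 (Hubness).** *For a finite nonzero measure $\sigma$,*

$${\rm hub}(\sigma)\triangleq\sup_{y\in\mathcal S,\ r>0}\int_{B(y,r)}\frac{d\sigma(x)}{\sigma(B(x,r))}.$$

Averaging over $y$ shows that ${\rm hub}(\sigma)\ge1$. Also, ${\rm hub}(\mu+s\nu)\le{\rm hub}(\mu)+{\rm hub}(\nu)$ for all $s>0$. Table 1 summarizes the results of this section.

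**Table 1.** Relationships with $D=D(\mu\|\nu)$. The variant $\Lambda^\sharp$ is defined in Section 4.3.

| Reference $\nu$ | Queries drawn from | Relationship | Constant |
|---|---|---|---|
| arbitrary | $\mu$ | $T\lesssim D$ | $Cn\,{\rm hub}(\mu)$ |
| arbitrary | $\mu$ and $\nu$ | $\Lambda^\sharp\asymp D$ | $Cn({\rm hub}(\mu)+{\rm hub}(\nu))$ |
| expansion at most $m$ | $\mu$ | $T\asymp\Lambda\asymp D$ | $C_m$ |

### 4.2. Technical Preliminaries

We need four lemmas. The first shows in particular that ${\rm hub}(\sigma)\le2^n$.

**Lemma 1.** *Let $\sigma$ be a finite measure and $\xi$ any $\sigma$-finite measure. For $y\in\mathcal S$, $r>0$ and integers $j\ge0$,*

$$\int_{B(y,2^jr)}\frac{d\sigma(x)}{\sigma(B(x,r))}\le2^{n(j+1)},\qquad\int\frac{\xi(B(x,2^jr))}{\sigma(B(x,r))}\,d\sigma(x)\le2^{n(j+1)}\xi(\mathcal S).$$

**Proof:** Cover $B(y,2^jr)$ by at most $2^{n(j+1)}$ balls of radius $r/2$. Each is contained in $B(x,r)$ for every one of its points $x$, and so contributes at most 1. The second inequality follows by Fubini's theorem. □

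**Lemma 2.** *Let $\beta=2^{3n+4}$. There is a random sequence $(P_k)_{k\in\mathbb Z}$ of countable Borel partitions, each refining the previous one, such that the cell $P_k(x)$ containing $x$ has diameter at most $2^{-k}$, and*

$$\Pr[B(x,t)\not\subset P_k(x)]\le\beta2^kt.$$

*Almost surely, every bounded set lies in one cell of $P_k$ for all sufficiently negative $k$.*

**Proof:** For each $k$, enumerate a maximal set whose pairwise distances exceed $2^{-k-2}$, and draw $R_k$ uniformly from $[2^{-k-2},2^{-k-1}]$. Assign each point to the first member $v$ of this set within distance $R_k$.

For $t\le2^{-k-1}$, the ball $B(x,t)$ is split only if $|d(x,v)-R_k|\le t$ for some member $v\in B(x,2^{-k})$. There are at most $2^{3n}$ such members, so the probability is at most $2^{3n+3}2^kt$. For larger $t$ this bound is trivial.

Let $P_k$ be the common refinement of the partitions at levels $j\le k$, and sum the probabilities. The last assertion, and with it countability, follows from the Borel-Cantelli lemma. □

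The next lemma compares averages over balls with averages over cells. Expectation over the partitions is denoted by $\mathbb E$, and $k(r)$ is the integer $k$ with $2^{-k-1}<r\le2^{-k}$.

**Lemma 3.** *Let $\lambda$ and $\sigma$ be finite nonzero measures, and let $u$ be a bounded Borel function. Write $\langle u\rangle_A$ for the $\lambda$-average of $u$ over $A$ (zero if $\lambda(A)=0$), and let $V=\int(u-\langle u\rangle_{\mathcal S})^2d\lambda$. Then*

$$\mathbb E\int_0^\infty\!\!\int\big(\langle u\rangle_{B(x,r)}-\langle u\rangle_{P_{k(r)}(x)}\big)^2d\lambda(x)\frac{dr}r\le Cn\,{\rm hub}(\lambda)V,\tag{3}$$

$$\int_0^\infty\!\!\int\!\!\int_0^w\frac{\lambda(B(x,t))}{\sigma(B(x,w))}\big(\langle u\rangle_{B(x,t)}-\langle u\rangle_{B(x,w)}\big)^2\frac{dt}w\,d\sigma(x)\frac{dw}w\le Cn\,{\rm hub}(\sigma)V.\tag{4}$$

**Proof:** For fixed partitions, $M_k(x)=\langle u\rangle_{P_k(x)}$ is a martingale. It converges in $L^2(\lambda)$ to $u$ as $k\to\infty$, and to $\langle u\rangle_{\mathcal S}$ as $k\to-\infty$. Put $\Delta_k=M_k-M_{k-1}$ and $\gamma_k=(\mathbb E\Delta_k^2)^{1/2}$, so that $\sum_k\int\gamma_k^2\,d\lambda=V$.

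Let $b=\lceil3n+6\rceil$, so that $2^b\ge4\beta$. Define the deterministic functions

$$v_k=\mathbb EM_{k-b},\qquad g_k=\sum_{i\ge0}2^{-i/2}\gamma_{k-b-i}+\big|\mathbb E(M_{k+b}-M_{k-b})\big|.$$

By the Cauchy-Schwarz inequality and the orthogonality of martingale differences, $\sum_k\int g_k^2\,d\lambda\le CnV$.

*Coarse levels.* Suppose $d(x,y)\le2^{1-k}$. We have $\Delta_l(x)=\Delta_l(y)$ unless $P_l$ separates the two points, which has probability at most $2\beta2^{l-k}$. Applying Cauchy-Schwarz to the expectation and summing over $l\le k-b$,

$$|v_k(x)-v_k(y)|\le\sum_{i\ge0}2^{-i/2}\big(\gamma_{k-b-i}(x)+\gamma_{k-b-i}(y)\big).$$

*Fine levels.* For a Borel set $A$, let $\partial_lA=\{y\in A:B(y,2^{1-l})\not\subset A\}$. Since $\Delta_l$ integrates to zero on every cell of $P_{l-1}$, we have $|\int_A\Delta_l\,d\lambda|\le\int_{\partial_lA}|\Delta_l|\,d\lambda$. Therefore

$$|\langle u-\mathbb EM_{k+b}\rangle_A|\le\langle h_{k,A}\rangle_A,\qquad\text{where }h_{k,A}=\sum_{l>k+b}\gamma_l\mathbf 1_{\partial_lA}.$$

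The intermediate levels are covered by the second term of $g_k$. Thus, whenever $A\subset B(x,2^{1-k})$ and $\lambda(A)>0$,

$$(\langle u\rangle_A-v_k(x))^2\le2g_k(x)^2+\frac{2Q_k(A)}{\lambda(A)},\qquad Q_k(A)\triangleq\int_A(g_k+h_{k,A})^2d\lambda.\tag{5}$$

*Summing the errors.* Suppose that for each $k$ we have a measure $\Pi_k$ on a family of sets $A$. Suppose also that, for some $H\ge1$, all $y$, and all $l>k+b$,

$$\Pi_k\{A:y\in A\}\le H,\qquad\Pi_k\{A:y\in\partial_lA\}\le2\beta2^{k-l}.$$

Since $h_{k,A}^2\le C\sum_{l>k+b}2^{(l-k-b)/2}\gamma_l^2\mathbf 1_{\partial_lA}$, Fubini's theorem gives

$$\sum_k\int Q_k\,d\Pi_k\le CnHV+C\sum_k\sum_{l>k+b}2^{-(l-k-b)/2}\int\gamma_l^2\,d\lambda\le CnHV.\tag{6}$$

We use three families.

1. The cells of $P_k$, with the expected counting measure. Lemma 2 gives both conditions, with $H=1$.
2. The balls $B(x,w)$ with $k(w)=k$, weighted by $\frac{d\sigma(x)}{\sigma(B(x,w))}\frac{dw}w$. Here $H={\rm hub}(\sigma)$. If $y\in\partial_lB(x,w)$, then $w$ lies in $[d(x,y),d(x,y)+2^{1-l}]$. For each $x$, these radii have $dw/w$-measure at most $2^{k-l+2}$. Bounding the denominator below by $\sigma(B(x,2^{-k-1}))$ and using Lemma 1 gives total weight at most $2^{2n+2}2^{k-l}$.
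3. The balls $B(x,t)$ with $0<t<w$, weighted as in the second family and also by $dt/w$. Again $H={\rm hub}(\sigma)$. Integrating first in $t$ bounds the boundary weight by $2^{n+2}2^{k-l}$.

To prove (3), apply (5) to $B(x,r)$ and to $P_k(x)$. Then use (6) for the first family, and for the second with $\sigma=\lambda$.

To prove (4), let $A=B(x,t)$ and $A'=B(x,w)$. Compare both averages with $v_k(y)$ by (5), and integrate over $y\in A$. This gives

$$\lambda(A)(\langle u\rangle_A-\langle u\rangle_{A'})^2\le12Q_k(A)+4Q_k(A').$$

Now use (6) for the second and third families. □

The last lemma addresses the main obstacle to (2). Regions that the data avoid contribute to relative entropy, but few queries fall in them. We show that nearby queries detect such regions. Given $m$ and $K\ge2$, set $\kappa=2^{-2m-1}$, and call a pair $(z,r)$ *depleted* if $a_r(z)<\kappa\,a_{Kr}(z)$.

**Lemma 4.** *There exists $N=N(m,K)$ such that, whenever $\nu$ has expansion at most $m$ and $(z,r)$ is depleted,*

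$$F_z(Kr)\le N\int_{B(z,Nr)}\int_{r/N}^{Nr}e(x,t)\frac{dt}t\,d\mu(x).$$

**Proof:** Suppose not. After rescaling the metrics, there are spaces $\mathcal S_i$, measures $\mu_i,\nu_i$, and depleted pairs $(z_i,1)$ with

$$W_i\triangleq\int_{B(z_i,i)}\int_{1/i}^ie_i(x,t)\frac{dt}t\,d\mu_i(x)<\frac{\mu_i(B(z_i,K))}i.$$

For large $i$, averaging yields $x_i\in B(z_i,K)\cap\operatorname{supp}\mu_i$ with $\int_{1/i}^ie_i(x_i,t)\,dt/t\le1/i$. A second averaging yields $t_i\in[2K,4K]$ such that $e_i(x_i,2^jt_i)\to0$ for every fixed $j\ge0$.

Multiply $\mu_i$ and $\nu_i$ by constants so that both give mass 1 to $B(x_i,t_i)\supset B(z_i,K)$. This changes neither $e_i$ nor depletion, and now $W_i<1/i$. The ratio of the two masses of $B(x_i,2^jt_i)$ tends to 1. Both sequences of measures are therefore bounded on balls of any fixed radius about $z_i$.

*Passing to a limit.* By Gromov's compactness theorem [24], complete pointed spaces with a common doubling bound have a subsequence that embeds isometrically in one proper metric space, with converging base points. We may thus assume that $z_i\to z$, and that $\mu_i\to\mu$ and $\nu_i\to\nu$ vaguely. Both limits are nonzero and locally finite. The uniform expansion bound implies that every limit point of the spaces $\mathcal S_i$ lies in $\operatorname{supp}\nu$, and that $\nu$ is doubling on its support. For the rest of the proof, unindexed symbols refer to these limits.

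Let $x\in\operatorname{supp}\mu$. For all but countably many $t$, the spheres of radii $t$ and $2t$ about $x$ are $(\mu+\nu)$-null. For such $t$, we have $e_i(y_i,t)\to e(x,t)$ whenever $y_i\to x$. Fatou's lemma for converging measures, together with $W_i\to0$, gives $e(x,t)=0$ for $\mu$-almost every $x$ and almost every $t$.

*Identifying the limit.* For such $x$ and almost every $t$, the value $a_{2^jt}(x)$ is independent of $j\in\mathbb Z$. Monotonicity and doubling give $\sup_ta_t(x)<\infty$, so $\mu$ has a density $f$ by (D2). By (D1) and right continuity, $a_t(x)=f(x)$ for all $t>0$, for $\mu$-almost every $x$.

If $x$ and $y$ are two such points at distance $\delta$, then for all $t$,

$$f(x)G_x(t)=F_x(t)\le F_y(t+\delta)\le f(y)G_x(t+2\delta).$$

Since $G_x$ grows at most polynomially, $f(x)\le f(y)$. By symmetry, $f$ equals a constant $c>0$ $\mu$-almost everywhere. Hence $\mu\le c\nu$. Equality holds on every ball about $x$, so $\mu=c\nu$.

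*The contradiction.* Vague convergence gives

$$\liminf\mu_i(B(z_i,1))\ge c\limsup\nu_i(B(z_i,\tfrac12))\ge c2^{-m}\limsup\nu_i(B(z_i,1)),$$

$$\limsup\mu_i(B(z_i,K))\le c\liminf\nu_i(B(z_i,2K))\le c2^m\liminf\nu_i(B(z_i,K)).$$

Depletion then forces $c2^{-m}\le\kappa c2^m$, which is false. □

### 4.3. Arbitrary Reference Distributions

We pass from variances to entropy by applying Lemma 3 to every mixture of $\mu$ and $\nu$. This is why that lemma was needed for arbitrary measures. For $s>0$, let

$$\lambda_s=\mu+s\nu,\qquad u_s=\frac{d\mu}{d\lambda_s},\qquad V_s=\int\Big(u_s-\frac1{1+s}\Big)^2d\lambda_s,\qquad U_s(a)=\frac a{a+s},$$

with $U_s(\infty)=1$. The $\lambda_s$-average of $u_s$ over a set $A$ is $U_s(\mu(A)/\nu(A))$. We have

$$d_{\rm KL}(a,a')=\int_0^\infty(a+s)\big(U_s(a)-U_s(a')\big)^2\frac{ds}s,\qquad D(\mu\|\nu)=\int_0^\infty V_s\frac{ds}s.\tag{7}$$

In the first identity, both sides vanish to second order at $a=a'$ and have second derivative $1/a$ in $a$. The second identity follows by integration when $\mu\ll\nu$. If $\mu$ has singular mass $p>0$, then $V_s\ge ps^2/(1+s)^2$ and both sides are infinite.

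**Theorem 1.** *For all probability measures $\mu$ and $\nu$ on $\mathcal S$,*

$$T(\mu,\nu)\le Cn\,{\rm hub}(\mu)\,D(\mu\|\nu).$$

**Proof:** We may assume $\mu\ll\nu$. Suppressing the query $x$, homogeneity of $d_{\rm KL}$ and (7) give

$$d_{\rm KL}(F_w(t),G_w(t))=\frac{G(t)}{F(w)}d_{\rm KL}(a_t,a_w)=\int_0^\infty\frac{\lambda_s(B(x,t))}{\mu(B(x,w))}\big(U_s(a_t)-U_s(a_w)\big)^2\frac{ds}s.\tag{8}$$

Apply (4) with $\lambda=\lambda_s$, $u=u_s$ and $\sigma=\mu$, and integrate against $ds/s$. □

For lower bounds, we must allow for infinite relative entropy. For $0<\tau\le\infty$, let $D_\tau=\int_0^\tau V_s\,ds/s$. Since $V_s\le s$, this is finite for finite $\tau$, and it increases to $D(\mu\|\nu)$. Define two distances on $[0,\infty]$, possibly taking infinite values, by

$$\rho_\tau(a,a')^2=\int_0^\tau(U_s(a)-U_s(a'))^2\frac{ds}s,\qquad\eta_\tau(a,a')^2=\int_0^\tau(U_s(a)-U_s(a'))^2ds.$$

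With $z=\ln(a/a')$, direct integration gives

$$\rho_\infty^2=z\coth\frac z2-2\asymp\min\{z^2,|z|\},\qquad\eta_\infty^2=a+a'-\frac{2aa'z}{a-a'}\asymp\big(\sqrt a-\sqrt{a'}\big)^2.\tag{9}$$

The ratio $\eta_\tau^2/\rho_\tau^2$ is a weighted mean of $s$ over $(0,\tau)$, so it increases with $\tau$. Hence (9) implies, for every $\tau$,

$$\eta_\tau(a,a')^2\le C\max\{a,a'\}\,\rho_\tau(a,a')^2.\tag{10}$$

For two possibly random families of functions $\phi_r(x)$ and $\psi_r(x)$, put

$$[\phi_r,\psi_r]_\tau^2\triangleq\mathbb E\int_0^\infty\Big(\int\rho_\tau(\phi_r,\psi_r)^2d\mu+\int\eta_\tau(\phi_r,\psi_r)^2d\nu\Big)\frac{dr}r.$$

The expression in parentheses equals $\int_0^\tau\|U_s(\phi_r)-U_s(\psi_r)\|^2_{L^2(\lambda_s)}\,ds/s$. In particular, $[\cdot,\cdot]_\tau$ satisfies the triangle inequality.

Let $f_r(x)$ be the ratio of the $\mu$-mass to the $\nu$-mass of $P_{k(r)}(x)$, and let $H={\rm hub}(\mu)+{\rm hub}(\nu)$. Inequality (3) and martingale orthogonality give, for an absolute constant $C_0$ and every integer $L\ge1$,

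$$[a_r,f_r]_\tau^2\le C_0nHD_\tau,\qquad[f_r,f_{2^Lr}]_\tau^2=(L\ln2)D_\tau.\tag{11}$$

The second quantity grows with $L$, while the cost of replacing cells by balls does not. Both lower bounds below rest on this.

**Theorem 2.** *Let $\Lambda^\sharp(\mu,\nu)\triangleq[a_r,a_{2r}]_\infty^2$. For all probability measures $\mu$ and $\nu$ on $\mathcal S$,*

$$\frac{D(\mu\|\nu)}{CnH}\le\Lambda^\sharp(\mu,\nu)\le CnH\,D(\mu\|\nu).$$

*In particular, $\Lambda(\mu,\nu)\le CnH\,D(\mu\|\nu)$.*

**Proof:** The upper bound follows from (11) with $L=1$ and the triangle inequality. The bound on $\Lambda$ then follows from (9), since $\log_2(a_{2r}/a_r)={\rm ED}_F(r)-{\rm ED}_G(r)$.

For the lower bound, let $\tau$ be finite. By (11) and the triangle inequality,

$$\sqrt{(L\ln2)D_\tau}\le L\sqrt{\Lambda^\sharp}+2\sqrt{C_0nHD_\tau}.$$

Choosing $L=\lceil16C_0nH/\ln2\rceil$ gives $D_\tau\le4L\Lambda^\sharp/\ln2$. Let $\tau\to\infty$. □

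### 4.4. Reference Distributions of Bounded Expansion

The quantity $\Lambda^\sharp$ uses queries from $\nu$, and it uses the magnitude of $a_r$. Our main result shows that neither is needed when the reference has bounded expansion.

**Theorem 3.** *Let $\nu$ have expansion at most $m$. There is a constant $C_m$ such that, for every probability measure $\mu$ on $\mathcal S$, each of*

$$D(\mu\|\nu),\qquad T(\mu,\nu),\qquad\Lambda(\mu,\nu)$$

*is at most $C_m$ times each of the others. In particular, if one is finite then all are.*

**Proof:** Theorem 1 gives $T\le C_mD$. We show that $\Lambda\le C_mT$ and $D\le C_m\Lambda$.

*Step 1: the bound on $\Lambda$.* For $t\in[r/2,r]$ and $w\in\{r,2r\}$, we have $G_w(t)\ge2^{-2m}$. Thus

$$d_{\rm KL}(F_w(t),G_w(t))=G_w(t)\,d_{\rm KL}(a_t/a_w,1)\ge C_m^{-1}\min\{1,\ln^2(a_t/a_w)\}.$$

Comparing both $a_r$ and $a_{2r}$ with $a_t$, and averaging over $t$, gives

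$$e(x,r)\le C_m\big(d_{\rm nKL}(F_x,G_x,r)+d_{\rm nKL}(F_x,G_x,2r)\big).$$

Hence, at every query in the support of $\mu$,

$$\Lambda(x)\le C_mT(x).\tag{12}$$

*Step 2: depleted pairs.* Fix a finite $\tau$, and let $K=2^L$, with $L$ to be chosen. By (11), $(L\ln2)D_\tau=X+Y$, where

$$X=\mathbb E\int_0^\infty\!\!\int\rho_\tau(f_r,f_{Kr})^2d\mu\frac{dr}r,\qquad Y=\mathbb E\int_0^\infty\!\!\int\eta_\tau(f_r,f_{Kr})^2d\nu\frac{dr}r.$$

Lemma 4, the second inequality of Lemma 1, and Fubini's theorem give, for both $\sigma=\mu$ and $\sigma=\nu$,

$$\iint_{(x,r)\text{ depleted}}\frac{F_x(Kr)}{\sigma(B(x,r))}\,d\sigma(x)\frac{dr}r\le C_{m,L}\Lambda.\tag{13}$$

*Step 3: the bound on $X$.* If $(x,r)$ is not depleted, then $\kappa\le a_r/a_{Kr}\le K^m$. By (9),

$$\rho_\infty(a_r,a_{Kr})^2\le C_{m,L}\sum_{j=0}^{L-1}e(x,2^jr).$$

If it is depleted, then

$$\rho_\infty(a_r,a_{Kr})^2\le C\ln\frac{a_{Kr}}{a_r}\le C\frac{F_x(Kr)}{F_x(r)}.$$

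Integrate these bounds, using (13) with $\sigma=\mu$, and replace balls by cells using (11). We obtain

$$X\le C_mD_\tau+C_{m,L}\Lambda.\tag{14}$$

*Step 4: the bound on $Y$.* Write $f,f',a,a'$ for $f_r(x),f_{Kr}(x),a_r(x),a_{Kr}(x)$. All four are finite $\nu$-almost everywhere. At least one of the following cases applies.

(i) *$f\ge\kappa^3f'$.* By (10), $\eta_\tau(f,f')^2\le C_mf\rho_\tau(f,f')^2$. The function $\rho_\tau(f,f')$ is constant on each cell of $P_{k(r)}$, and the integral of $f\,d\nu$ over a cell is at most its $\mu$-mass. This case therefore contributes at most $C_mX$.

(ii) *$(x,r)$ is depleted.* By (9), $\eta_\tau(a,a')^2\le Ca'\le CF_x(Kr)/G_x(r)$. The triangle inequality, (11), and (13) with $\sigma=\nu$ bound the contribution by $C_mD_\tau+C_{m,L}\Lambda$.

(iii) *$f<\kappa^3f'$ and $a\ge\kappa a'$.* We claim that for every $s$,

$$U_s(f')-U_s(f)\le(1+\kappa^{-1})\big(|U_s(f)-U_s(a)|+|U_s(f')-U_s(a')|\big).\tag{15}$$

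Measure intervals by their increments under $U_s$. The interval $[f,f']$ is covered by $[f,a]$, $[a',f']$ and $J=[f,f']\cap[a,a']$, where reversed intervals are empty. It suffices to bound the measure of $J$ when $J=[p,q]$ with $p<q$.

In that case $q\le p/\kappa$. Since $f<\kappa^3f'$, either $f\le\kappa p$ or $f'\ge q/\kappa$. Accordingly, either $\kappa J\subset[f,a]$ or $\kappa^{-1}J\subset[a',f']$. Dilation by $\kappa^{\pm1}$ changes the measure $dU_s(t)=s(t+s)^{-2}dt$ by a factor of at most $\kappa^{-1}$. This proves (15). By (11), the case contributes at most $C_mD_\tau$.

*Step 5: conclusion.* Combining the three cases with (14),

$$(L\ln2)D_\tau\le C_mD_\tau+C_{m,L}\Lambda.$$

The first constant does not depend on $L$. Choose $L$, depending only on $m$, so that $L\ln2\ge C_m+1$. Since $D_\tau$ is finite, $D_\tau\le C_{m,L}\Lambda$. Letting $\tau\to\infty$ completes the proof. □

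### 4.5. Necessity of the Hypotheses

Two examples show that the constants in (2) must grow at least exponentially with $m$, in both directions.

First, let $\mathcal S=\{0,1\}$, $\nu=(1-\epsilon,\epsilon)$ and $\mu=(1,0)$, with $\epsilon=2^{-m}$. Then $D=-\ln(1-\epsilon)$ and $T=D-\epsilon\le2^{-m}D$. Bounded expansion therefore cannot be dropped from Theorem 3.

Second, let $\mathcal S$ consist of a center and $N$ leaves, with the leaves at distance 1 from the center and 2 from each other. Let $\nu$ be uniform on $\mathcal S$, and $\mu$ uniform on the leaves. Then $D\le1/N$, while the radii $1\le w<2$ alone give $T\ge\frac12(\ln2-\frac12)$. Here ${\rm hub}(\mu)=N$, and we may take $m=n=\log_2(N+1)$. Theorem 1 is thus sharp up to the factor $Cn$.

## 5. Consequences for LID and Feature Representation

Throughout this section, $\nu$ has expansion at most $m$ and $\mu$ is arbitrary.

### 5.1. Absolute Continuity at a Query

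Theorem 2 allows us to localize. If $\mu(E)>0$, let $\mu_E$ be $\mu$ conditioned on $E$. Then $D(\mu_E\|\mu)=\ln(1/\mu(E))$ is finite. Using subscripts to indicate the pair of distributions, Theorem 2 and the triangle inequality give

$$\Lambda(\mu_E,\mu)<\infty,\qquad e_{\mu_E,\nu}\le2e_{\mu_E,\mu}+2e_{\mu,\nu}.\tag{16}$$

**Theorem 4.** *Let $\mu=\mu_{\rm ac}+\mu_{\rm sing}$ be the Lebesgue decomposition with respect to $\nu$. Then $T(x)$ and $\Lambda(x)$ are finite $\mu_{\rm ac}$-almost everywhere, and infinite $\mu_{\rm sing}$-almost everywhere.*

**Proof:** By (D1), for $\mu_{\rm ac}$-almost every $x$, the values $a_r(x)$ for $r>0$ lie in a compact subinterval of $(0,\infty)$. On this interval, $d_{\rm KL}(a,a')$ is comparable to $(a+1)(U_1(a)-U_1(a'))^2$. The first equality in (8), together with (4) for $\lambda=\lambda_1$, $u=u_1$ and $\sigma=\mu$, gives $T(x)<\infty$ at almost all such points.

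Next, suppose that $\Lambda(x)$ is finite on a set of positive $\mu_{\rm sing}$-measure. Then it is bounded on some set $E$ with $\mu(E)>0=\nu(E)$. By (16), $\Lambda(\mu_E,\nu)<\infty$. Theorem 3 gives $\mu_E\ll\nu$, a contradiction. The remaining two assertions follow from (12). □

### 5.2. Finite Resolution

For singular data, the equivalence remains informative if we stop at a radius $\delta>0$. Define

$$D[\delta]\triangleq\int\ln a_\delta\,d\mu,\qquad\Lambda[\delta]\triangleq\int\!\!\int_\delta^\infty e(x,r)\frac{dr}r\,d\mu(x).$$

**Theorem 5.** *For every $\delta>0$, we have $D[\delta]\le C_m\Lambda[\delta]+C_m$ and $\Lambda[\delta]\le C_mD[\delta]+C_m'$.*

**Proof:** Choose a maximal set $\mathcal S'$ whose pairwise distances exceed $\delta$. Let $\pi$ map each point to a nearest member, breaking ties in a fixed order. The fiber over $v$ lies between $B(v,\delta/2)$ and $B(v,\delta)$. Let $\mu'$ and $\nu'$ be the images of $\mu$ and $\nu$. Then $\nu'$ has expansion at most $4m$ on $\mathcal S'$, so Theorem 3 applies to this pair. It remains to compare its two sides with $D[\delta]$ and $\Lambda[\delta]$.

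Let $A_x$ be the fiber containing $x$. The masses $\nu(A_x)$ and $G_x(\delta)$ agree within a factor $C_m$. By Lemma 1 and packing,

$$\int\frac{\mu(A_x)}{F_x(\delta)}d\mu\le\int\frac{F_x(2\delta)}{F_x(\delta)}d\mu\le C_m,\qquad\int\frac{F_x(\delta)}{\mu(A_x)}d\mu\le\sum_{v\in\mathcal S'}F_v(2\delta)\le C_m.$$

Since $|\ln t|\le t+1/t$, it follows that $|D(\mu'\|\nu')-D[\delta]|\le C_m$.

The discrepancy $e_{\mu',\nu'}$ vanishes for $r<\delta/2$, and the radii in $[\delta/2,4\delta]$ contribute at most $\ln8$ to either accumulated discrepancy. For $r\ge4\delta$, both $F_x(r)$ and $\mu'(B(\pi x,r))$ lie between $F_x(r-2\delta)$ and $F_x(r+2\delta)$. For $R\ge4\delta$, monotonicity gives

$$\int_R^{2R}\ln\frac{F_x(r+2\delta)}{F_x(r-2\delta)}\frac{dr}r\le\frac{4\delta}R\ln\frac{F_x(4R)}{F_x(R/2)}.$$

By Lemma 1, the $\mu$-average of the right side is at most $C_m\delta/R$. The same holds for $G_x$, by bounded expansion. Summing over $R=2^j\cdot4\delta$ and using $\min\{1,t^2\}\le|t|$, we find that $\sqrt{\Lambda(\mu',\nu')}$ and $\sqrt{\Lambda[\delta]}$ differ by at most $C_m$. □

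Suppose that the data have an average dimension deficit $\epsilon>0$, in the sense that $D[\delta]\sim\epsilon\ln(1/\delta)$. An exact power law would give a squared LID discrepancy of $\epsilon^2$ at each scale. Theorem 5 shows that its average is of order $\epsilon$. When $\epsilon$ is small, the finite-scale LID must therefore vary across scales or queries by much more than the deficit itself, even with unlimited data.

### 5.3. A Gap in the Values of LID

**Theorem 6.** *There is $c_m>0$ such that, at $\mu$-almost every query where both LID values exist,*

$${\rm ID}^*_{F_x}={\rm ID}^*_{G_x}\qquad\text{or}\qquad{\rm ID}^*_{F_x}\le{\rm ID}^*_{G_x}-c_m.$$

*At these queries, the right side of (1) is either zero or at least $c_m^2/(m+1)^3$.*

**Proof:** Let $g(x)={\rm ID}^*_{G_x}-{\rm ID}^*_{F_x}$. Summing over dyadic radii gives $\ln a_\delta(x)/\ln(1/\delta)\to g(x)$. By Lemma 1, $\int a_\delta^{-1}d\mu\le2^n$. Fatou's lemma then shows that $g\ge0$ almost everywhere.

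Suppose that $E=\{x:\epsilon/2<g(x)\le\epsilon\}$ has positive measure. Let $D_E[\delta]$ and $\Lambda_E[\delta]$ refer to the pair $(\mu_E,\nu)$. By Lemma 1,

$$D_E[\delta]=\int\ln a_\delta\,d\mu_E-\int\ln\frac{\mu(B(x,\delta))}{\mu_E(B(x,\delta))}d\mu_E\ge\int\ln a_\delta\,d\mu_E-2^n.$$

The negative part of $\ln a_\delta$ has $\mu_E$-integral at most $2^n/\mu(E)$. Applying Fatou's lemma to the positive part gives

$$\liminf_{\delta\to0}\frac{D_E[\delta]}{\ln(1/\delta)}\ge\frac\epsilon2.$$

On the other hand, $e(x,r)$ vanishes for $r\ge\operatorname{diam}\mathcal S$, and on $E$ it has a limit of at most $\epsilon^2$ as $r\to0$. By (16) and bounded convergence,

$$\limsup_{\delta\to0}\frac{\Lambda_E[\delta]}{\ln(1/\delta)}\le2\epsilon^2.$$

Theorem 5 now gives $\epsilon/2\le2C_m\epsilon^2$, that is, $\epsilon\ge c_m\triangleq1/(4C_m)$. The set $\{0<g<c_m\}$ is a countable union of sets of the form $E$ with $\epsilon<c_m$, and so is null. □

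### 5.4. Feature Representation

**Corollary 1.** *The following hold, with implied constants depending only on $m$.*

1. *If $\nu$ is uniform on $[0,1]^m$, under any norm, then the differential entropy of $\mu$ satisfies $-h(\mu)\asymp T(\mu,\nu)$.*
2. *If $X$ has law $\nu$, and $\mu_y$ is its conditional law given a label $Y=y$, then the mutual information satisfies*
$$I(X;Y)\asymp\mathbb E_Y\,T(\mu_Y,\nu)\asymp\mathbb E_Y\,\Lambda(\mu_Y,\nu).$$
3. *If $\Phi$ is a Borel map into a complete space of doubling dimension at most $n'\ge1$, then the image distributions satisfy*
$$T(\Phi\mu,\Phi\nu)\lesssim n'\,{\rm hub}(\Phi\mu)\,T(\mu,\nu).$$

**Proof:** The first two statements follow from Theorem 3, since $-h(\mu)=D(\mu\|\nu)$ and $I(X;Y)=\mathbb E_YD(\mu_Y\|\nu)$. For the third, apply Theorem 1, then the inequality $D(\Phi\mu\|\Phi\nu)\le D(\mu\|\nu)$, and then Theorem 3. □

## 6. Conclusion

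We have shown that the tail divergence of [1], accumulated over radii, measures the relative entropy of the underlying data. Conditioned distance distributions thus determine the amount of information in a distribution up to constant factors, although they record neither directions nor densities.

Our results concern population distributions and neighborhoods indexed by radius. We have not treated sampling error, or neighborhoods indexed by the number of neighbors. The constant in the lower bound of Theorem 3 comes from a compactness argument and is not explicit. It must be at least exponential in $m$, and we leave its true order open.
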